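# WHEN MULTICUT EQUALS INTEGRAL MULTIFLOW IN ACYCLIC NETWORKS WITH ARC AND VERTEX CAPACITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the acyclic networks, with any number of commodities, in which the maximum integral multiflow equals the minimum multicut for all integral capacities on arcs and vertices. Each commodity has its own source and sink, whose capacities bound its flow. The only obstruction is an *odd wreath*: an odd cyclic arrangement of paths in which two paths share at most one subpath or, if they carry the same commodity, only an initial and a final subpath. For every acyclic network, a polynomial algorithm returns either an integral multiflow and a multicut of equal value, or an odd wreath. For arbitrary digraphs in the same model, we show that the equality holds for all capacities as soon as the fractional optimum is always an integer, and that an odd wreath still rules this out.

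**keywords.** maximum integral multiflow, minimum multicut, duality, acyclic digraph, balanced matrix.

## 1. Introduction

Let $G$ be a capacitated digraph with $K$ source-sink pairs $(s_k,t_k)$. An integral multiflow sends whole units from each source to its own sink within the capacities. A multicut destroys every path from a source to its own sink. The value of a multiflow never exceeds the capacity of a multicut, and for $K=1$ the two optima coincide [9]. In general they differ, and both problems are NP-hard in undirected trees [11] and in acyclic digraphs [1], [8].

Costa, Létocart and Roupin [6] observed that the optima coincide in directed trees, where the constraint matrix is totally unimodular [3], and they gave a greedy algorithm for rooted trees. Two other sufficient conditions are classical. Ramachandran's theorem on reducible flow graphs [18] gives the equality in a rooted acyclic digraph in which every path from the root to $t_k$ passes through $s_k$. The equality also holds when the incidence matrix of all the paths is balanced [2], [10], a condition that may already fail for one commodity.

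Exact descriptions by obstructions are known for neighbouring questions: the max-flow min-cut property of binary clutters [19], the packing of directed circuits [13], and the sufficiency of the cut condition for two directed commodities with prescribed demands [17]. See [7], [15] for recent work on prescribed demands. We know of no published description of this kind for directed multicut with an arbitrary number of commodities.

We give one for acyclic networks, when capacities may be placed on arcs, on vertices and on individual commodities. The obstructions are the odd holes of the theory of balanced matrices, restricted to paths that cannot be recombined with one another. The resulting class is strictly larger than the one explained by total unimodularity, and we solve both problems on it in polynomial time.

Section 2 sets up the model and states the results. Section 3 shows that an obstruction forces a duality gap. Section 4 describes the algorithm, proves it correct and bounds its running time. Section 5 compares the class with directed trees.

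## 2. Two dual programs and an obstruction

A *network* is a digraph $G=(V,A)$ with $K$ pairs $(s_k,t_k)$ such that the $2K$ terminals are distinct, no arc enters a source and no arc leaves a sink. Any list of pairs is put in this form by attaching a pendant source and a pendant sink for each commodity.

The *elements* are the members of $E=V\cup A$, and $N=|E|$. Each element $e$ has a capacity $u_e\in\mathbb N$, possibly zero. The model of [6] is the case where the vertices and the pendant arcs have very large capacities.

A *path* means a simple directed path from some $s_k$ to $t_k$, viewed as a set of elements. We write $\mathcal P$ for the set of paths, $\chi_e$ for a unit vector and $c(P)$ for $\sum_{e\in P}c_e$. The two problems are

$$
\begin{array}{lll}
\Phi(u)=\max \sum_{P\in\mathcal P} f_P & \text{s.t. } \sum_{P\ni e} f_P\le u_e\ \ (e\in E), & f_P\in\mathbb N,\\[2mm]
\Gamma(u)=\min \sum_{e\in E}u_ec_e & \text{s.t. } c(P)\ge 1\ \ (P\in\mathcal P), & c_e\in\{0,1\}.
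\end{array}
$$

The sum $\sum_{P\ni e}f_P$ is the *load* of $e$. Let $\Phi^*(u)$ be the maximum value of a fractional multiflow, and let

$$Q=\{c\in[0,1]^E:\ c(P)\ge 1 \text{ for all } P\in\mathcal P\}.$$

Linear programming duality gives

$$\Phi(u)\le\Phi^*(u)=\min_{c\in Q}u\cdot c\le\Gamma(u). \qquad (1)$$

A *hole* of length $m\ge3$ consists of paths $P_i$ and elements $x_i$, $i\in\mathbb Z_m$, such that $x_i$ lies on $P_i$, on $P_{i+1}$ and on none of the other $m-2$ paths. It is *odd* if $m$ is odd.

An odd hole need not create a gap. Take one commodity and three pairs of parallel arcs $a_i,b_i$ in series. The paths $a_1a_2b_3$, $b_1a_2a_3$ and $a_1b_2a_3$ form an odd hole, although the max-flow min-cut theorem applies.

Call two distinct paths *compatible* if one of the following holds:

- they belong to different commodities, and their intersection is empty or is a single subpath (possibly one vertex);
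- they belong to the same commodity, and their intersection consists of an initial subpath and a final subpath.

An **odd wreath** is an odd hole whose paths are pairwise compatible.

**Theorem 1.** *For any network the following statements are equivalent.*

*(a) $\Phi(u)=\Gamma(u)$ for all $u\in\mathbb N^E$.*

*(b) $\Phi^*(u)$ is an integer for all $u\in\mathbb N^E$.*

*They imply the next statement, and if the network is acyclic they are equivalent to it.*

*(c) The network contains no odd wreath.*

In particular, if one of the two inequalities in (1) is an equality for all capacities, then so is the other.

**Theorem 2.** *There is a polynomial algorithm which, given an acyclic network and capacities $u\in\mathbb N^E$ in binary, returns either an integral multiflow and a multicut of the same value, or an odd wreath.*

If every vertex has exactly one entering arc or exactly one leaving arc, its capacity can be transferred to that arc. For such networks, Theorem 1 remains true with capacities on the arcs alone.

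We use the following known facts. A $0/1$ matrix is *balanced* if it has no square submatrix of odd order with exactly two ones in each row and each column.

- If $M$ is balanced, all vertices of $\{y\ge0: My=\mathbf 1\}$ are integral [2].
- Balancedness can be tested in polynomial time [4].
- For a polytope such as $Q$, given by $0/1$ inequalities that can be separated in polynomial time, one can find in polynomial time an optimal vertex for a linear objective. One can also write a given rational point of the polytope as a convex combination of affinely independent vertices in polynomial time [12, Chapter 6].

Separation over $Q$ is a shortest path computation.

## 3. An odd wreath forces a duality gap

In this section the network need not be acyclic. Fix an odd wreath $(P_i,x_i)_{i\in\mathbb Z_m}$ of minimum length. No odd hole can be formed with fewer than $m$ of its paths, since that hole would be a shorter odd wreath.

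An element is *major* if it lies on two paths of the wreath that are not consecutive. The first lemma is a property of shortest odd holes due to Conforti and Rao [5]. We include a proof.

**Lemma 1.** *If $m\ge5$, some path of the wreath contains all the major elements.*

*Proof.* For a major element $a$, let $J(a)=\{i: a\in P_i\}$. This set cuts the cycle $\mathbb Z_m$ into *sectors*, each of length at most $m-2$. If a sector runs from $i$ to $i+l$ with $l\ge2$, then $P_i,\dots,P_{i+l}$ form a hole of length $l+1<m$, closed by $a$. So every sector has odd length. As $m$ is odd, $|J(a)|$ is odd, and hence at least 3.

Next we show that $J(a)\cap J(b)\neq\emptyset$ for any two major elements. Suppose not. Then $J(a)\cup J(b)$ cuts $\mathbb Z_m$ into an even number of intervals. Call an interval *mixed* if it has one end in each set. The number of mixed intervals is even, say $2h$ with $h\ge1$. The other intervals are sectors and are even in number, so the total length of the mixed intervals is odd.

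Number the mixed intervals cyclically and pair the $i$-th with the $(i+h)$-th. Paired intervals have no common end. For $h\ge2$ this holds because they are not consecutive, and for $h=1$ because $J(a)$ and $J(b)$ both have more than one member. Some pair has lengths $l,l'$ with $l+l'$ odd. The paths indexed by these two intervals, linked through $a$ and $b$, form an odd hole of length $l+l'+2$. It uses only two of the paths through $a$, so its length is less than $m$, a contradiction.

Finally, suppose the lemma fails, and take a minimal set $\{a_1,\dots,a_p\}$ of major elements contained in no path of the wreath. We have just shown that $p\ge3$. For $i=1,2,3$, some path of the wreath contains the whole set except $a_i$. These three paths form a hole of length $3<m$, a contradiction. □

The union of the wreath may contain many other paths. The next lemma shows that none of them is a shortcut.

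**Lemma 2.** *Every path contained in $\bigcup_i P_i$ contains at least two of the elements $x_i$.*

*Proof.* For each commodity add a *return arc* from $t_k$ to $s_k$. It closes every path of that commodity into a directed cycle, its *circuit*. Two paths are compatible exactly when their circuits are disjoint or meet in a single subpath.

Suppose that a path $W$ in the union contains at most one $x_i$. Then $W$ is not a path of the wreath. Let $C$ be its circuit. Every arc of $C$ lies on a circuit of the wreath; for the return arc, this is because the source of $W$ lies on some $P_i$.

A *piece* is a connected component of the intersection of $C$ with a circuit of the wreath. Each piece is a subpath of $C$. Choose a minimal family of pieces $R_1,\dots,R_b$ covering the arcs of $C$, where $R_i$ is a component of $C\cap C_i$ and $C_i$ is a circuit of the wreath. Clearly $b\ge2$.

By minimality, $R_i$ has an arc $e_i$ that lies in no other chosen piece. Number the pieces so that $e_1,\dots,e_b$ occur in this order on $C$, with indices modulo $b$. The part of $C$ between $e_{i-1}$ and $e_i$ is covered from one end by $R_{i-1}$ and from the other by $R_i$. Let $S_i$ be their overlap there, running from the first vertex of $R_i$ to the last vertex of $R_{i-1}$. The subpaths $S_i$ are nonempty and pairwise disjoint. The piece $R_i$ begins with $S_i$ and ends with $S_{i+1}$.

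*Step 1: $S_i=C_{i-1}\cap C_i$.* The arc of $C$ entering $S_i$ belongs to $C_{i-1}$. It does not belong to $C_i$, because $R_i$ is a component of $C\cap C_i$. Likewise, the arc of $C$ leaving $S_i$ belongs to $C_i$ and not to $C_{i-1}$. So $S_i$ is a component of $C_{i-1}\cap C_i$, and by compatibility it is the whole intersection. Since $S_1\ne S_2$, it follows that $b\ge3$.

If $C_{i-1}$ and $C_i$ are consecutive in the wreath, then $S_i$ contains one of the elements $x_j$. By the choice of $W$, this happens for at most one index $i$. When $m=3$ it happens for every index, and we are done. So let $m\ge5$, and let $C^*$ be the circuit of the path given by Lemma 1.

*Step 2: every $S_i$ is contained in $C^*$.* If $C_{i-1}$ and $C_i$ are not consecutive in the wreath, the elements of $S_i$ are major, so $S_i\subseteq C^*$. (A return arc lies on the same circuits as its ends and needs no separate treatment.)

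Suppose that for the one possible remaining index $j$, an element $z$ of $S_j$ is outside $C^*$. Take vertices $v\in S_{j-1}$ and $v'\in S_{j+1}$. Both lie on $C^*$. By Step 1 and the disjointness of the $S_i$, we have $v\in C_{j-1}\setminus C_j$ and $v'\in C_j\setminus C_{j-1}$. Thus $C_{j-1},C_j,C^*$ and $z,v',v$ give a hole of length 3, which is impossible.

*Step 3: $C_i\subseteq R_i\cup C^*$ for every $i$.* As $C\neq C^*$, some $R_i$ is not contained in $C^*$. Then $C_i\ne C^*$, so $C_i\cap C^*$ is a subpath of $C_i$. It contains $S_i$ and $S_{i+1}$ but not all of $R_i$. It therefore contains the part of $C_i$ outside $R_i$, which proves the claim for this $i$.

In particular, $C^*$ leaves the last vertex of $R_i$ by the same arc as $C_i$. The circuit $C$ leaves that vertex by a different arc, which belongs to $R_{i+1}$. So $R_{i+1}\not\subseteq C^*$, and the argument repeats around $C$.

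*Step 4: the return arcs.* Let $\delta$ and $\delta^*$ be the return arcs of $C$ and $C^*$. By Step 3, each $C_i$ contains one of them. If $\delta=\delta^*$, this arc lies in every $S_i$, contrary to disjointness.

Otherwise neither arc lies in any $S_i$, since $S_i\subseteq C\cap C^*$. Then $\delta$ lies in exactly one chosen piece, and so $\delta\in C_i$ for exactly one index $i$. As $b\ge3$, there is an index $j$ such that $C_{j-1}$ and $C_j$ both contain $\delta^*$. Step 1 gives $\delta^*\in S_j$, a contradiction. □

**Lemma 3.** *If a network contains an odd wreath, then $\Phi^*(u)$ is not an integer for some $u\in\mathbb N^E$.*

*Proof.* Take an odd wreath of minimum length $m$. Give capacity 1 to the $x_i$, capacity $m$ to the other elements of its paths, and capacity 0 to everything else. Sending $1/2$ on each $P_i$ is feasible. By Lemma 2, every unit of flow uses at least two of the $m$ units of capacity on the $x_i$. Hence $\Phi^*(u)=m/2$. □

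## 4. An algorithm in acyclic networks

The algorithm has two procedures. The first builds an integral multiflow as long as the linear programs it meets have integral values. The second turns a non-integral vertex of $Q$ into an odd wreath. Only the second needs acyclicity.

### 4.1. The integral multiflow procedure

We lower the capacities until none can be lowered without loss. We then set aside one unit of one commodity, route the rest, and recover the last unit from flow conservation. This use of conservation follows an idea of Nagamochi and Ibaraki [16] for prescribed demands.

> **procedure** *Route*$(u)$
>
> **output:** an integral multiflow of value $\Phi^*(u)$
>
> 1. **if** $\Phi^*(u)=0$ **then** return the zero multiflow;
> 2. **while** some $e$ has $u_e>0$ and $\Phi^*(u-\chi_e)=\Phi^*(u)$ **do** $u\leftarrow u-\chi_e$;
> 3. choose $k$ with $u_{s_k}>0$, and set $f\leftarrow$ *Route*$(u-\chi_{s_k})$;
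> 4. find a path from $s_k$ to $t_k$ on which every element $e$ has load less than $u_e$ under $f$, add one unit on it, and return $f$.

### 4.2. The odd wreath procedure

For a non-integral vertex $c$ of $Q$, let $F=\{e: 0<c_e<1\}$. A path $P$ is *tight* if $c(P)=1$ and $P$ meets $F$. Its *trace* is $P\cap F$, and $c$ vanishes on the rest of $P$. For $j\in F$, let $c^j\in Q$ be obtained from $c$ by raising $c_j$ to 1.

To break ties, give the elements the *weights* $2^1,\dots,2^N$. Distinct paths then have distinct total weights.

> **procedure** *Wreath*$(c)$
>
> **input:** a non-integral vertex $c$ of $Q$
>
> **output:** an odd wreath
>
> 1. for each $j\in F$, write $c^j$ as a convex combination, with positive coefficients, of affinely independent vertices of $Q$; **if** one of these vertices is non-integral **then** replace $c$ by it, update $F$ and restart step 1;
> 2. list the traces $B_1,B_2,\dots$ of the tight paths, and let $P_i$ be the lightest tight path with trace $B_i$;
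> 3. return an odd hole formed by some of the paths $P_i$.

A vertex occurring in the decomposition of $c^j$ agrees with $c^j$ wherever $c^j$ is 0 or 1. So every restart decreases $|F|$, and step 1 terminates.

The complete algorithm is as follows. Every value of $\Phi^*$ is obtained by computing an optimal vertex of $Q$. As soon as one of these vertices is non-integral, we pass it to *Wreath* and stop.

> **algorithm** *FlowCut*$(u)$
>
> 1. compute a vertex $\hat c$ of $Q$ minimizing $u\cdot c$;
> 2. compute an optimal fractional multiflow on at most $KN$ paths, and round it down to an integral multiflow $f^0$;
> 3. let $u^0$ be the residual capacities after $f^0$, truncated at $KN$;
> 4. return $f^0+$ *Route*$(u^0)$ and the multicut $\hat c$.

### 4.3. Correctness of the algorithm

**Lemma 4.** *In any network, if all values of $\Phi^*$ evaluated during Route$(u)$ are integers, then the procedure returns a feasible integral multiflow of value $\Phi^*(u)$.*

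*Proof.* We use induction on $q=\Phi^*(u)$, the case $q=0$ being trivial. Let $q\ge1$, consider $u$ after step 2, and let $f^*$ be an optimal fractional multiflow for it.

If $u_e>0$, then $\Phi^*(u-\chi_e)$ is an integer in $[q-1,q)$, so it equals $q-1$. Hence $f^*$ saturates $e$; otherwise, removing less than one unit from $f^*$ would make it feasible for $u-\chi_e$. So $u$ is exactly the load vector of $f^*$. In particular, $u_{s_l}=u_{t_l}$ for each commodity $l$, and $\sum_l u_{s_l}=q$.

By induction, the multiflow $f$ of step 3 has value $q-1$. It must therefore send $u_{s_l}$ units of each commodity $l\ne k$, and $u_{s_k}-1$ units of commodity $k$.

Let $r$ be $u$ minus the load vector of $f$. This vector is nonnegative and integral. As it is a difference of two load vectors, $r_v$ equals the sum of $r$ over the arcs entering $v$ unless $v$ is a source, and the sum over the arcs leaving $v$ unless $v$ is a sink. Moreover $r_{s_k}=r_{t_k}=1$, and $r$ vanishes at the other terminals. So $r$ is an ordinary flow of value 1 from $s_k$ to $t_k$, and its support contains the path required in step 4. □

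The next lemma is the counting argument of Lehman [14], see also Seymour [20], in the form that the procedure needs.

**Lemma 5.** *When step 1 of Wreath ends, there are exactly $|F|$ traces, and their incidence vectors are linearly independent.*

*Proof.* Let $n=|F|$. Every trace $B$ has $c(B)=1$. So it has at least two elements, and no trace contains another. Since $c$ is a vertex, the traces span $\mathbb R^F$.

Let $\mathcal B$ be any basis made of traces, and let $d_j$ be the number of its members that contain $j$. As $n\ge2$ and traces are incomparable, every trace has $|B|<n$. We also have $d_j<n$, since otherwise $\chi_j$ and the restriction of $c$ to $F$ would solve the same nonsingular system.

We claim that $|B|\le d_j$ whenever $B\in\mathcal B$ and $j\in F\setminus B$. Consider the $0/1$ vertices $z$ in the decomposition of $c^j$. They agree with $c^j$ outside $F\setminus\{j\}$. A tight path avoiding $j$ has $c^j$-length 1, and hence $z$-length 1. So these vertices satisfy the $n-d_j$ independent equations $z(B')=1$, for $B'\in\mathcal B$ with $j\notin B'$, in $n-1$ variables. They lie in an affine space of dimension $d_j-1$, so there are at most $d_j$ of them. Each has exactly one coordinate equal to 1 in $B$, and together they cover $B$ because $c$ is positive on $B$. The claim follows.

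Summing over the pairs $(B,j)$ with $B\in\mathcal B$ and $j\in F\setminus B$, we get

$$n=\sum_{(B,j)}\frac1{n-|B|}\le\sum_{(B,j)}\frac1{n-d_j}=n.$$

Consequently, for every basis made of traces,

$$|B|=d_j\quad\text{whenever } B\in\mathcal B \text{ and } j\in F\setminus B. \qquad (2)$$

Suppose that some trace $B'$ is not in $\mathcal B$. Exchange it with a suitable $B\in\mathcal B$ to obtain another basis. Choose $j\in B\setminus B'$, and then $B''\in\mathcal B$ with $j\notin B''$. The trace $B''$ belongs to both bases. Applying (2) to each gives $|B''|=d_j$ and $|B''|=d_j-1$, a contradiction. □

**Lemma 6.** *In an acyclic network, the paths chosen in step 2 of Wreath are pairwise compatible, and some of them form an odd hole.*

*Proof.* Let $i\ne j$. By acyclicity, $P_i$ and $P_j$ visit their common vertices in the same order. If they coincide between every two successive common vertices, their intersection is empty or a single subpath. Being distinct, they then belong to different commodities, and they are compatible.

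Otherwise they differ between two successive common vertices $v$ and $w$. Exchange their subpaths from $v$ to $w$. Since the network is acyclic, this gives paths $P_i'$ and $P_j'$, with the same terminals as $P_i$ and $P_j$ respectively. Together they use each element as often as $P_i$ and $P_j$ do.

Each new path has $c$-length at least 1 and the two lengths add up to 2, so both are tight. The incidence vectors of their traces have the same sum as those of $B_i$ and $B_j$. By Lemma 5, these traces are $B_i$ and $B_j$ in some order. The total weight is also unchanged, and $P_i$ and $P_j$ are the unique lightest tight paths with their traces. Hence $\{P_i',P_j'\}=\{P_i,P_j\}$.

As $P_i'\ne P_i$, we have $P_i'=P_j$. So $P_i$ and $P_j$ coincide up to $v$ and from $w$ onwards, and they have nothing else in common. They belong to the same commodity and are compatible.

Finally, let $M$ be the square matrix whose rows are the traces. The only solution of $My=\mathbf 1$ is the restriction of $c$ to $F$, which is positive and non-integral. By [2], $M$ is not balanced. A minimal unbalanced submatrix is the incidence matrix of an odd cycle, and its rows and columns give an odd hole. □

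*Proof of Theorem 1.* By (1), (a) implies (b). Lemma 3 shows that (b) implies (c). If the network is acyclic and (b) fails, then $Q$ has a non-integral vertex, and Lemma 6 produces an odd wreath.

It remains to deduce (a) from (b). Fix $u$ and let $q=\Phi^*(u)$. Lemma 4 gives $\Phi(u)=q$. To find a multicut, truncate the capacities at $q+1$. Then raise capacities that are at most $q$, one unit at a time, as long as $\Phi^*$ remains equal to $q$. Call the result $u'$, and let $Z=\{e:u'_e\le q\}$.

A path avoiding $Z$ could carry $q+1$ units, so $Z$ is a multicut. Let $c\in Q$ be optimal for $u'$. For $e\in Z$, statement (b) gives

$$q+1\le\Phi^*(u'+\chi_e)\le q+c_e,$$

so $c_e=1$. Therefore $u(Z)\le u'(Z)\le u'\cdot c=q$, and $\Gamma(u)=q$. □

### 4.4. Complexity of the algorithm

*Proof of Theorem 2.* If *FlowCut* calls *Wreath*, it returns an odd wreath by Lemma 6. Suppose it does not. The fractional parts discarded in step 2 form a feasible multiflow for $u^0$, and any multiflow for $u^0$ can be added to $f^0$. So $\Phi^*(u^0)$ equals $\Phi^*(u)$ minus the value of $f^0$. By Lemma 4, the multiflow returned has value $\Phi^*(u)=u\cdot\hat c$.

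We now bound the running time. Step 2 of *FlowCut* is done with the linear program that has one variable per arc and commodity, followed by a path decomposition. In *Route*$(u^0)$ the total capacity is at most $KN^2$, and it drops with each pass through the loop and each recursive call. So only polynomially many linear programs are solved.

Step 1 of *Wreath* computes at most $N^2$ decompositions. For step 2, delete the elements with $c_e=1$. For each commodity whose terminals are now at $c$-distance 1, keep the subgraph formed by its shortest paths; every path of that commodity in this subgraph is tight. Scan the subgraph in topological order, storing at each vertex the lightest initial subpath for each partial trace. Distinct partial traces at a vertex extend to distinct traces, so by Lemma 5 at most $|F|$ are stored.

For step 3, delete rows and columns of $M$ as long as it remains unbalanced, using the test of [4]. □

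## 5. Comparison with directed trees

Total unimodularity does not account for all networks without odd wreaths, even when each commodity has a single path. Take ten commodities following the routes

$$(v,p_1,p_2,p_3)\qquad\text{and}\qquad (v,q_i),\ (r_i,q_i),\ (r_i,p_i)\quad (i=1,2,3),$$

with pendant terminals and no other arcs. Every hole consists of the long route and the three routes with one index $i$, so Theorem 1 applies. Yet the incidence matrix of the ten routes and the ten non-terminal vertices has determinant $\pm2$.

Directed trees have the stronger property that the equality holds for every list of commodities. We can describe all simple acyclic digraphs with this property. Call a vertex a *transit* vertex if it has both an entering and a leaving arc. Call a cycle of the underlying undirected graph *alternating* if no two consecutive arcs point the same way around it.

**Corollary 1.** *Let $D$ be a simple acyclic digraph. All networks obtained by attaching pendant sources and sinks to $D$ satisfy $\Phi(u)=\Gamma(u)$ for all $u\in\mathbb N^E$ if and only if every cycle of $D$ is alternating and no arc of a cycle joins two transit vertices.*

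*Proof.* A cycle that is not alternating can be cut into an odd number, at least three, of directed subpaths: take its arcs, and merge two consecutive ones if their number is even. With one commodity for each subpath, we obtain an odd wreath.

From now on, suppose that all cycles are alternating. Then there is at most one directed route between any two vertices, so paths of different commodities are always compatible.

Suppose that a cycle contains $w'\leftarrow v\to w\leftarrow v'$, and that $D$ has arcs $(a,v)$ and $(w,d)$. The vertices $a$ and $d$ are distinct by acyclicity. They lie outside the cycle, since a chord $(a,v)$ or $(w,d)$ would create a cycle that is not alternating. Take one commodity for each of the routes $avw'$, $avw$, $vwd$, $v'wd$, and one for each remaining arc of the cycle. The four routes are linked in turn by $a$, by the arc $(v,w)$ and by $d$. They replace three arcs of an even cycle, so we obtain an odd wreath. By Theorem 1, both conditions are necessary.

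Conversely, assume both conditions, and split each transit vertex into an arc. A shortest cycle through a new arc would correspond to a cycle of $D$ that is not alternating, so the new arcs are bridges. By the second condition, so are the arcs that join two transit vertices. Contracting all other arcs leaves a directed forest.

We now represent the remaining elements of $D$ in this forest. For each vertex $s$ of $D$ without entering arcs, attach a pendant arc representing $s$, directed into the node that contains $s$. For each arc of $D$ leaving $s$, attach a pendant arc directed into the tail of the arc representing $s$. Treat symmetrically the remaining non-transit vertices, and those of their entering arcs that are not yet represented.

The elements of any directed route of $D$ now form a directed route of the forest. By [3], the incidence matrix is totally unimodular. It therefore contains no odd hole, whose determinant would be $\pm2$. The pendant terminals and their arcs lie on at most one path each, so they create no hole. Theorem 1 completes the proof. □

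## 6. Conclusion

In acyclic networks with capacities on arcs and vertices, terminals included, odd wreaths are the only reason why the maximum integral multiflow can differ from the minimum multicut. Whenever they are absent, both optima can be computed in polynomial time.

Acyclicity cannot be dropped from this description. Take a directed triangle and three commodities, each using two of its arcs. With capacity 1 on these arcs and large capacities elsewhere, $\Phi^*=3/2$. Any two of the three paths share an arc and a separate vertex, so there is no odd wreath.

We leave three questions open. The first is to find the obstructions for general digraphs. The second is to find them for acyclic networks of arbitrary degree with capacities on the arcs only. The third is to decide in polynomial time whether an acyclic network contains an odd wreath; our algorithm is only guaranteed to find one when the given capacities produce a gap.
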